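\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Finitely Oversampled Periodogram Outperforms the Exact GLRT for One Sinusoid at High Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enhanced multisnapshot Newtonized orthogonal matching pursuit (EMNOMP) locates the periodogram peak on a grid oversampled by a factor $\gamma$, and refines it in order to apply the exact generalized likelihood ratio test (GLRT). We ask which $\gamma$ is best if the test is applied without refinement, the exact GLRT being $\gamma=\infty$. We consider one sinusoid in white Gaussian noise of known variance, at least three measurements, a fixed number of snapshots, a fixed detection probability and exactly equal false alarm probabilities. As the GLRT threshold $\tau$ tends to infinity, the best factor is finite and close to $\pi\tau/6$. Every grid finer than about $1/\sqrt2$ times this factor needs a strictly lower signal-to-noise ratio than the exact GLRT, at every true frequency. The reason is that noise peaks are on average sharper than signal peaks of equal height. The gain is small, about $0.87/\tau^3$ dB for long records. For false alarm probabilities at most $\tau^{-3}$, we also find the largest gain that any detector can guarantee, about $0.87/\tau^2$ dB, and attain it with a curvature correction.
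\end{abstract}

\section{Introduction}

Greedy methods for line spectrum estimation and detection repeatedly decide whether a residual contains one more sinusoid. Newtonized orthogonal matching pursuit \cite{NOMP} and its multisnapshot version MNOMP \cite{MNOMP} base this decision on the largest periodogram value on the discrete Fourier transform (DFT) grid. The enhanced MNOMP (EMNOMP) of Jiang, Zhu, Qu and Eldar \cite{EMNOMP} uses the continuous maximum, which is the exact generalized likelihood ratio test (GLRT). They split its signal-to-noise ratio (SNR) gain into a frequency-mismatch term of up to $3.92$ dB and a negative threshold-bias term. The corresponding amplitude factor $\pi/2$ goes back to Davies \cite{Davies}; see also \cite{JN}.

Intermediate grids have been studied as approximations to the continuum. Piterbarg \cite{Piterbarg} identified the grids on which discrete and continuous Gaussian maxima agree asymptotically. Cai, Eldar and Li \cite{CEL} showed that logarithmic oversampling suffices for a higher criticism test to reach the detection boundary. Peak distributions and peak detection power are studied through Kac--Rice formulas in \cite{ZCS,GT}, and their infill limits in \cite{CG}. It is also classical that the average likelihood ratio test maximizes the average detection probability. Brennan, Reed and Sollfrey \cite{BRS} found little difference between it and the maximum test for an unknown Doppler frequency, and \cite{ADC} compares the two for spiked tensors. Peak curvature has been used for detection in astronomy \cite{LC}. To our knowledge, none of these works determines whether a fine grid is better or worse than the continuum, or the exact asymptotic loss of the GLRT in this problem.

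EMNOMP computes an oversampled periodogram before its Newton step, so it is natural to ask whether that step improves the decision. We show that on a fine grid the two terms of the SNR gain cancel to leading order, and that what remains favors the grid. For one sinusoid, fixed snapshot number and detection probability, and threshold $\tau\to\infty$, Theorem~\ref{thm:grid} gives the gain, the break-even oversampling factor and the optimal factor. It covers both long records at a fixed false alarm probability and small false alarm probabilities at a fixed record length. Theorem~\ref{thm:opt} gives the sharp bound for all detectors when the false alarm probability is at most $\tau^{-3}$. Both results concern a single detection step with exactly calibrated thresholds.

\section{Problem Setup and a Brief Review of EMNOMP}

Let $\mathbf a(\omega)=[1,\mathrm e^{\mathrm j\omega},\ldots,\mathrm e^{\mathrm j(N-1)\omega}]^{\mathrm T}$. The detection step tests
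\begin{align}
\mathcal H_0:\ \mathbf y(t)=\mathbf z(t),\qquad
\mathcal H_1:\ \mathbf y(t)=\mathbf a(\omega_0)x(t)+\mathbf z(t),\qquad t=1,\ldots,T,
\end{align}
where the $\mathbf z(t)\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_N)$ are independent, $\sigma^2$ is known, and $\omega_0$ and $x(t)$ are unknown. Put
\begin{align}
L(\omega)=\frac{2}{N\sigma^2}\sum_{t=1}^T|\mathbf a^{\mathrm H}(\omega)\mathbf y(t)|^2,\qquad
\rho^2=2\,\mathrm{SNR}_{\rm int}=\frac{2N}{\sigma^2}\sum_{t=1}^T|x(t)|^2 .
\end{align}
The exact GLRT of EMNOMP decides $\mathcal H_1$ if $\max_\omega L(\omega)>\tau$. For an integer $\gamma\ge1$, the \emph{oversampled detector} decides $\mathcal H_1$ if
\begin{align}
\max_{0\le n<\gamma N}L\Big(\frac{2\pi n}{\gamma N}\Big)>\tau_\gamma .
\end{align}
MNOMP is the case $\gamma=1$. Both thresholds are set so that the false alarm probability is exactly $\alpha$.

Let $P_{\rm D}^{\rm E}$ and $P_{\rm D}^{\gamma}$ be the probabilities that the two detectors decide $\mathcal H_1$ when it holds. (The expressions in \cite{EMNOMP} evaluate $L$ at a single frequency and are lower bounds for these probabilities.) Let $\rho_{\rm E}$ and $\rho_\gamma$ be the values of $\rho$ at which they equal a specified $\beta\in(0,1)$. The SNR gain of the grid over the exact GLRT is
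\begin{align}
\mathcal G(\gamma,\omega_0)=20\log_{10}(\rho_{\rm E}/\rho_\gamma).
\end{align}
Throughout, $T$ and $\beta$ are fixed, and limits are taken as $\tau\to\infty$, uniformly over
\begin{align}\label{regime}
N\ge3,\qquad 0<\alpha\le\beta/4 .
\end{align}
By Lemma~\ref{lem:thr} and its proof, this is the same as $N/\alpha\to\infty$, and $\tau\sim2\ln(N/\alpha)$.

We center the array as in \cite{EMNOMP} and rescale the frequency. Put
\begin{align}
\Lambda=\frac{N^2-1}{12},\quad \theta=\sqrt\Lambda\,(\omega-\omega_0),\quad \ell=2\pi\sqrt\Lambda,\quad h=\frac{\ell}{\gamma N},\quad u=\sqrt\tau,\quad u_\gamma=\sqrt{\tau_\gamma},\quad \delta=u-u_\gamma .
\end{align}
Thus $\theta$ lies on a circle of length $\ell$, on which $|\theta|$ denotes the distance to $0$, and the grid has spacing $h$.

Stack the real and imaginary parts of $\sqrt{2/(N\sigma^2)}\,\mathrm e^{\mathrm j\omega(N-1)/2}\mathbf a^{\mathrm H}(\omega)\mathbf y(t)$ into $Z(\theta)\in\mathbb R^{2T}$. Let $R=|Z|=\sqrt L$ and $M=\max R$. Under $\mathcal H_0$, the coordinates of $Z$ are independent stationary Gaussian processes with covariance $\varphi(\theta)=\E\cos\nu\theta$, where $\nu$ is uniform on the $N$ points $(n-\frac{N-1}{2})/\sqrt\Lambda\in[-\sqrt3,\sqrt3]$. Under $\mathcal H_1$, the mean $\rho\varphi(\theta)v$ is added, where $v$ is a unit vector. The law of $R$ does not depend on $v$. We have $\E\nu^2=1$ and $\E\nu^4=1+s^2$, where
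\begin{align}
s^2=\frac45c_N,\qquad c_N=\frac{N^2-4}{N^2-1}.
\end{align}
Uniformly in $N$, the Dirichlet kernel $\varphi$ satisfies
\begin{align}\label{kernel}
|\varphi^{(k)}(\theta)|\le\frac{C_k}{1+|\theta|},\qquad |\varphi(\theta)|\le1-c\min\{\theta^2,1\},
\end{align}
and $\varphi\ge7/8$, $\varphi''\le-3/4$ on $|\theta|\le1/2$. Bernstein's inequality gives
\begin{align}\label{bern}
|Z^{(k)}|\le3^{k/2}M,\qquad |(R^2)''|\le12M^2,\qquad R(\hat\theta+y)\ge M(1-3y^2/2),
\end{align}
where $\hat\theta$ is the global maximizer of $R$.

We write $B=\ln u$ and $H=u^{10}$. The symbol $\tO$ hides powers of $B$. A quantity is \emph{negligible} if it is $O(u^{-A})$ for every $A$, and an event is negligible if its probability is. The standard normal distribution function is $\Phi$. All estimates under $\mathcal H_1$ assume $\rho-u=O(1)$.

\section{The Oversampled Detector and its Comparison with EMNOMP}

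A grid point at distance $y$ from a peak of $R$ with curvature $\kappa$ misses the top by about $\kappa y^2/2$. The grid therefore lowers the signal peak. It also lowers the noise peaks, which permits a lower threshold. We shall see that, at a given height, noise peaks are weighted by $\kappa$ and signal peaks only by $\sqrt\kappa$, so the noise loses more.

\subsection{Noise Peaks and Signal Peaks}

Fix $\theta$ and apply the Gram--Schmidt procedure under $\mathcal H_0$ to $Z(\theta),\ldots,Z^{(4)}(\theta)$. This gives the \emph{jet} $J=(G_0,\ldots,G_4)$ of independent standard normal vectors, with
\[
G_0=Z,\qquad G_1=Z',\qquad G_2=(Z''+Z)/s .
\]
For $N\le4$ we keep only $G_0,\ldots,G_{N-1}$, which determine $Z$. The coefficients are bounded uniformly in $N$, because the covariance matrix of the derivatives has a nonsingular limit.

Let $b_k(y)$ be the covariance of corresponding coordinates of $Z(\theta+y)$ and $G_k$. Then $b_0=\varphi$, $b_k(0)=0$ for $k\ge1$, and every $b_k$ obeys the first bound in \eqref{kernel}. Gaussian regression gives
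\begin{align}\label{regress}
Z(\theta+y)=\widehat Z(y)+W(y)+\mu(y),\qquad \widehat Z(y)=\sum_kb_k(y)G_k,
\end{align}
where $W$ is centered and independent of $J$. Under $\mathcal H_0$, $\mu=0$. Under $\mathcal H_1$, $G_k$ has mean $\rho b_k(-\theta)v$ and
\[
\mu(y)=\rho\Big[\varphi(\theta+y)-\sum_kb_k(-\theta)b_k(y)\Big]v .
\]

A \emph{peak} is a local maximum of $R$. Almost surely there are finitely many, all nondegenerate. Write $G_0=re$ with $|e|=1$. At a peak, $\ip{e}{G_1}=0$ and the curvature is
\begin{align}\label{kappa}
\kappa=-R''(\theta)=r+s\xi-|G_1|^2/r,\qquad \xi=-\ip{e}{G_2}.
\end{align}
Let $Q$ denote expectation when $e$ is uniform, $G_1$ is standard normal in $e^\perp$, and the $G_k$, $k\ge2$, are independent standard normal vectors. Let
\[
p(r)=\frac{r^{2T-1}\mathrm e^{-r^2/2}}{\sqrt{2\pi}\,2^{T-1}\Gamma(T)} .
\]
The following is the weighted Kac--Rice formula for the Gaussian field $(\theta,e)\mapsto\ip{e}{Z(\theta)}$, whose local maxima are the peaks.

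\begin{lemma}[{\cite[Chapter 6]{AW}}]\label{lem:KR}
For every bounded measurable $F(\theta,Z)$,
\begin{align}
\E_0\sum_{\text{peaks }\theta}F=\int\mathrm d\theta\int_0^\infty p(r)\,Q\big[\kappa_+\,\E_0(F\mid J)\big]\,\mathrm dr .
\end{align}
Under $\mathcal H_1$ the same formula holds with $\E_1$ in place of $\E_0$ and with an additional factor inside $Q$, the likelihood ratio of the jet,
\begin{align}
w(\theta,J)=\exp\Big(\rho\ip{v}{\widehat Z(-\theta)}-\tfrac12\rho^2\varsigma(\theta)\Big),\qquad \varsigma(\theta)=\sum_kb_k(-\theta)^2 .
\end{align}
\end{lemma}

\begin{lemma}\label{lem:thr}
For every $\gamma\ge1$,
\begin{align}
0\le\delta\le\min\{3uh^2/8,\ CB/u\},\qquad \ell p(u_\gamma)\le Cu\alpha,\qquad \alpha\le C\ell p(u).
\end{align}
In particular, $p(u_\gamma)\le Cu\,p(u)$ and $\ln\ell\le Cu^2$.
\end{lemma}
\begin{proof}
By \eqref{bern}, the grid maximum lies between $(1-3h^2/8)M$ and $M$, so $0\le\delta\le3uh^2/8$. The expected number of peaks above $u$ is at least $\alpha$, and Lemma~\ref{lem:KR} bounds it by $C\ell p(u)$. The grid contains the $N$ independent DFT samples, so $N\PP_0(R(0)>u_\gamma)\le-\ln(1-\alpha)\le2\alpha$. Since $\ell\asymp N$, it follows that $u_\gamma\to\infty$, and then $\PP_0(R(0)>u_\gamma)\asymp p(u_\gamma)/u_\gamma$. This gives $\ell p(u_\gamma)\le Cu\alpha$. Hence $p(u_\gamma)\le Cu\,p(u)$, which implies $\delta\le CB/u$.
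\end{proof}

Call a peak \emph{regular} if $|r-u|\le B^2$ and $|G_k|\le B^2$ for all $k\ge1$. Under $\mathcal H_1$, call it \emph{near} if $|\theta|\le B/u$ and \emph{far} if $|\theta|\ge H$. Let $I_\theta$ be the set of points within distance $H/2$ of $\theta$, which may be the whole circle.

\begin{lemma}\label{lem:loc}
(a) Under $\mathcal H_1$, outside a negligible event, $|\theta|\le1/2$ contains exactly one peak, and it is near and regular.

(b) Let $|r-u|\le1$. Per unit of $\theta$ and $r$, irregular peaks under $\mathcal H_0$ and irregular far peaks under $\mathcal H_1$ have intensity at most $p(r)\mathrm e^{-cB^4}$. Under $\mathcal H_1$, peaks in $|\theta|\le2H$ that are not both near and regular have negligible intensity.

For (c) and (d), condition on the jet of a regular peak at $\theta$. Under $\mathcal H_1$, suppose that it is near or far.

(c) Outside a negligible event, $Z(\theta+y)-\varphi(y)re$ and its first five derivatives are $O(B^2)$ for $|y|\le H/2+1$. On this range, therefore, $R''(\theta+y)\le-u/2$ for $|y|\le1/2$, and $R(\theta+y)\le(1-c)u$ for $|y|\ge1/8$.

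(d) Let $S$ be a subset of the circle, and let $q:S\to[u-1,u+1]$ take at most two values. Then
\begin{align}
\PP(R\le q\text{ on }S\setminus I_\theta\mid J)=\PP_*(R\le q\text{ on }S)+O(u^{-8}),
\end{align}
where $\PP_*=\PP_1$ for a far peak under $\mathcal H_1$, and $\PP_*=\PP_0$ otherwise.
\end{lemma}
\begin{proof}
On unit intervals, the suprema of the noise, of $W$ and of their derivatives have uniform Gaussian tails. We use this with a union bound over $O(H)$ intervals.

(a) Outside a negligible event, the noise and its first five derivatives are at most $c'B$ on $|\theta|\le1/2$, where $c'$ is any small fixed constant. There $R''<0$ and $R'=\rho\varphi'+O(c'B)$, so the unique peak is near. At this peak, $r-\rho$ and the $G_k$, $k\ge1$, are $O(B)$.

(b) The first claim follows from Lemma~\ref{lem:KR} and Gaussian tails, since $w\le C\exp(\sum_{k\ge1}|G_k|)$ at far points. At near points the $G_k$, $k\ge1$, have means $O(B)$, so irregular peaks have intensity at most $u^C\mathrm e^{-cB^4}$. At any $\theta$, integrating out the $G_k$, $k\ge1$, bounds the intensity by
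\[
u^C\sup_e\exp\Big(-\tfrac12|re-\rho\varphi(\theta)v|^2-\tfrac12\rho^2\varphi'(\theta)^2\ip{e}{v}^2\Big).
\]
If $|\theta|\ge1/2$ or $\ip ev\le1/2$, then $|re-\rho\varphi v|\ge cu$. Otherwise $\rho|\varphi'|\ip ev\ge cu|\theta|$. For $|\theta|\ge B/u$ the bound is thus at most $u^C\mathrm e^{-cB^2}$.

(c) Use \eqref{regress} and \eqref{kernel}. For near $\theta$, $\mu$ and its derivatives are $O(B/(1+|y|))$, because $\mu$ vanishes when $\theta=0$. For far $\theta$, they are $O(u/H)$ on the stated range.

(d) In \eqref{regress}, replace $J$ by an independent jet with its law under $\PP_*$, and delete $\mu$ if $\PP_*=\PP_0$. The resulting process $Z^*$ has law $\PP_*$. Outside a negligible event, $|Z-Z^*|\le Cu^{-9}$ off $I_\theta$, $|Z^*|\le u-1$ on $I_\theta$, and $\max|Z^*|\le Cu$. The last bound follows from Gaussian concentration, since the null median of $M$ is at most $u$.

It remains to show that shifting $q$ by $Cu^{-9}$ changes $\PP_*(R\le q\text{ on }S)$ by $O(u^{-8})$. Replace each level set of $q$, and the unit sphere, by a $u^{-12}$-net. By \eqref{bern}, this changes the relevant suprema of $\ip{e}{Z^*}$ by $O(u^{-11})$. There remain $n=\mathrm e^{O(u^2)}$ Gaussian variables $X_i$ of unit variance. Nazarov's inequality \cite{CCK} states that, for arbitrary levels $q_i$ and $\epsilon>0$,
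\[
\PP(X_i\le q_i+\epsilon\ \forall i)-\PP(X_i\le q_i\ \forall i)\le\epsilon\,(\sqrt{2\ln n}+2).
\]
This gives the claim.
\end{proof}

By (a) and (c), the expectation of a bounded variable under $\mathcal H_1$ can be computed, up to a negligible error, by applying Lemma~\ref{lem:KR} to near regular peaks only. When the integrand is invariant under a common rotation of the $G_k$, we may replace $w$ by its average over $v$,
\begin{align}
\bar w(\theta,J)=\mathrm e^{-\rho^2\varsigma(\theta)/2}g\big(\rho|\widehat Z(-\theta)|\big),\qquad g(x)=\Gamma(T)(2/x)^{T-1}I_{T-1}(x),
\end{align}
where $I_{T-1}$ is the modified Bessel function. Define
\[
\lambda(J)=\int_{|\theta|\le B/u}\bar w(\theta,J)\,\mathrm d\theta,\qquad m(J)=p(r)\,\kappa\,\lambda(J).
\]

\begin{lemma}\label{lem:signal}
For regular peak jets with $|r-u|\le1$,
\begin{align}\label{m}
m=\Phi'(r-\rho)\Big(\frac r\rho\Big)^{T-1/2}\sqrt{\frac\kappa\rho}\,\big(1+\tO(u^{-2})\big),\qquad \partial_r\ln m=O(1),
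\end{align}
and $\bar w\le Cu\lambda$ on $|\theta|\le B/u$. If $h\le B/u$ and $F$ is $h$-periodic with $|F|\le1$ and mean $\bar F$, then
\begin{align}\label{avg}
\frac1\lambda\int_{|\theta|\le B/u}\bar wF\,\mathrm d\theta=\bar F+\tO(u^3h^3)+\text{a negligible term}.
\end{align}
\end{lemma}
\begin{proof}
The Bessel expansion gives $g(x)=\Gamma(T)2^{T-1}(2\pi)^{-1/2}x^{1/2-T}\mathrm e^x(1+O(1/x))$. It also gives $(\ln g)'=1+O(1/x)$ and $(\ln g)^{(k)}=O(x^{-k})$ for $k=2,3$. Since $W$ and its first four derivatives vanish at $0$, the function $1-\varsigma$ vanishes to order ten there.

At a peak, $rR'''=\ip{Z}{Z'''}+3\ip{Z'}{Z''+Z}$, and $Z'''$ is a combination of $G_1$ and $G_3$. Hence $R'''=O(B^2)$, and
\begin{align}\label{taylor}
|\widehat Z(y)|=r-\kappa y^2/2+O(B^2|y|^3+uy^4).
\end{align}
On $|\theta|\le B/u$ this yields $\bar w=\mathrm e^{-\rho^2/2}g(\rho r)\,\mathrm e^{-\rho\kappa\theta^2/2}(1+\tO(u^{-2}))$. Integration gives the formula for $m$ and the bound on $\bar w$. On the same range $\partial_r|\widehat Z|=1+\tO(u^{-2})$, so $\partial_r\ln\lambda=\rho+\tO(1/u)$. Since $\partial_r\ln(p\kappa)=-r+O(1/u)$, we get $\partial_r\ln m=O(1)$.

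The first three $\theta$-derivatives of $\ln\bar w$ are $O(Bu)$, $O(u^2)$ and $O(u^2)$, so $|\partial_\theta^k\bar w|=\tO(u^k)\bar w$ for $k\le3$. The function $F-\bar F$ has a periodic $k$th antiderivative of size $O(h^k)$. Three integrations by parts give \eqref{avg}. The boundary terms are negligible because $\bar w\le Cu\lambda\,\mathrm e^{-cB^2}$ at the endpoints.
\end{proof}

\subsection{Comparison between the Grid and the Continuum}

Until Theorem~\ref{thm:grid}, assume $h\le B/u$. To treat arbitrarily fine grids, every error in the detection probability must carry a factor $h^2$. We achieve this by changing from one test to the other one peak at a time, as in Lindeberg's replacement method.

For a peak $\theta$, let $R^h(\theta)$ be the larger value of $R$ at the two adjacent grid points. Let $\theta+hU$, $|U|\le1/2$, be the nearer of them. Define $D=D(J,U)$ so that $r-D$ is the same maximum with $R$ replaced by its Taylor polynomial of degree four at $\theta$. The Taylor coefficients are smooth functions of the jet, homogeneous of degree one. So for regular jets $D$ is $O(h^2)$-Lipschitz in $r$, and by \eqref{taylor},
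\begin{align}\label{D}
D=\kappa h^2U^2/2+O(B^2h^3+uh^4).
\end{align}
Put $\widetilde\Delta=\one\{r-D>u_\gamma\}-\one\{r>u\}$ for regular jets with $|r-u|\le5uh^2$, and $\widetilde\Delta=0$ otherwise. Define
\begin{align}
\nu_0=\int_{-1/2}^{1/2}\!\int p(r)\,Q[\kappa\widetilde\Delta]\,\mathrm dr\,\mathrm dU,\qquad
\nu_1=\int_{|\theta|\le B/u}\int p(r)\,Q[\kappa\bar w\widetilde\Delta]\,\mathrm dr\,\mathrm d\theta .
\end{align}
In $\nu_1$, the offset $U$ is the $h$-periodic function of $\theta$ determined by $\omega_0$.

\begin{lemma}\label{lem:swap}
For $h\le B/u$,
\begin{align}
|\nu_0|\le Cp(u_\gamma)(u^{-6}h^2+u^2h^5),\qquad
P_{\rm D}^\gamma-P_{\rm D}^{\rm E}=(1-\alpha)\nu_1+O(u^{-5}h^2+u^3h^5).
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: telescoping.} The GLRT accepts $\mathcal H_0$ exactly when all peaks satisfy $R\le u$. The grid test accepts exactly when all peaks satisfy $R^h\le u_\gamma$, because the grid point with the largest value is adjacent to a peak. Identify the circle with $[-1/4,\ell-1/4)$. Let $A_\theta$ be the event that all peaks before $\theta$ satisfy $R^h\le u_\gamma$ and all peaks after $\theta$ satisfy $R\le u$. Then
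\begin{align}\label{tele}
\one\{\text{grid rejects}\}-\one\{\text{GLRT rejects}\}=\sum_{\text{peaks }\theta}\Delta\,\one_{A_\theta},\qquad \Delta=\one\{R^h(\theta)>u_\gamma\}-\one\{r>u\}.
\end{align}
If a term is nonzero, every peak satisfies one of the two conditions, so $M\le u(1+h^2)$ by \eqref{bern}. Also $(R^h)^2\le r^2+6M^2h^2$ and $\delta\le3uh^2/8$. Hence only heights $|r-u|\le5uh^2$ contribute.

On this window $p(r)\le\mathrm e^{CB^2}p(u)$. By Lemma~\ref{lem:loc}(b), irregular peaks under $\mathcal H_0$ contribute a negligible multiple of $\ell p(u)h^2$. Under $\mathcal H_1$, we keep only regular peaks that are near or lie in a grid cell contained in $|\theta|\ge H$. The others contribute a negligible multiple of $h^2$.

\emph{Step 2: replacing $\Delta$.} On $A_\theta$, with $r$ in the window, we have $M\le2u$. Thus $|R^h-(r-D)|\le Cuh^5$ by \eqref{bern}. So $\Delta=\widetilde\Delta$ unless $|r-D-u_\gamma|\le Cuh^5$, which confines $r$ to a set of length $O(uh^5)$. On this set and on the support of $\widetilde\Delta$, \eqref{D} gives $r\ge u_\gamma-1/u$, and hence $p(r)\kappa\le Cu\,p(u_\gamma)$.

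\emph{Step 3: replacing $A_\theta$.} Let $S_y$ consist of the grid points before $y$, with $q=u_\gamma$, and of all points from $y$ on, with $q=u$. Let $|y-\theta|\le1$. We claim that, given the jet of a retained peak, $A_\theta$ differs from $\{R\le q\text{ on }S_y\setminus I_\theta\}$ by a negligible event.

By Lemma~\ref{lem:loc}(c), the other peaks in $I_\theta$ satisfy both conditions. The cut point $-1/4$ splits the complement of $I_\theta$ into at most two arcs, each lying on one side of $\theta$. Outside a negligible event, $R<u_\gamma$ within distance $h$ of their endpoints. At the ends of $I_\theta$ this is Lemma~\ref{lem:loc}(c). Near a cut point outside $I_\theta$ it holds because the conditional mean of $Z$ has norm at most $(1-c)u$. On such an arc, the condition on the peaks is equivalent to the condition on the grid points, or on all points, respectively. This proves the claim, and Lemma~\ref{lem:loc}(d) gives
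\[
\PP(A_\theta\mid J)=\PP_*(R\le q\text{ on }S_y)+O(u^{-8}).
\]

\emph{Step 4: summation.} Under $\mathcal H_0$, choose the origin so that the cut is a grid point, and use one value of $y$ for each grid cell. As $\theta$ runs through a cell, $U$ runs uniformly through $[-1/2,1/2]$. The expectation of \eqref{tele} is zero, so
\[
0=\nu_0\sum_{\text{cells}}h\,\PP_0(R\le q\text{ on }S_y)+O\big(\ell p(u_\gamma)(u^{-6}h^2+u^2h^5)\big).
\]
Each probability is at least $1-2\alpha\ge1/2$. This proves the bound on $\nu_0$.

Under $\mathcal H_1$, regular far peaks have $w=1+O(u^{-8})$. Their cells therefore contribute at most $\ell|\nu_0|$ plus the same error term. By Lemma~\ref{lem:thr}, the total is $O(u^{-5}h^2+u^3h^5)$. For near peaks take $y=-1/4$, which gives $\PP(A_\theta\mid J)=1-\alpha+O(u^{-8})$. Since $p\kappa\bar w=O(u)$ by Lemma~\ref{lem:signal}, they contribute $(1-\alpha)\nu_1+\tO(u^{-7}h^2+uh^5)$.
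\end{proof}

For $U$ uniform on $[-1/2,1/2]$, define
\[
\Psi(a)=\ln\E\,\mathrm e^{-a(U^2-1/12)} .
\]
This function is strictly convex, with bounded second derivative and $\Psi(a)=a^2/360+O(a^3)$ at $0$. Hence $ca^2/(1+a)\le\Psi(a)\le Ca^2$ for $a\ge0$.

\begin{proposition}\label{prop:power}
Let $h\le B/u$ and $\varepsilon=h^2/u+u^3h^4$. Uniformly in $\omega_0$,
\begin{align}\label{power}
P_{\rm D}^\gamma-P_{\rm D}^{\rm E}=(1-\alpha)\Phi'(u-\rho)\left[\frac{s^2h^2}{48u}-\frac{\Psi(u^2h^2/2)}{u}\right]+\tO(\varepsilon/u)+\tO(u^4h^5).
\end{align}
If $P_{\rm D}^\gamma$ is averaged over a uniform $\omega_0$, the last error term can be omitted.
\end{proposition}
\begin{proof}
Note that $h^2/u^2$, $h^3$, $u^2h^4$ and $u^3h^5$ are all $\tO(\varepsilon/u)$. The average of $\nu_1$ over $\omega_0$ is $\bar\nu_1=\iint Q[m\widetilde\Delta]\,\mathrm dr\,\mathrm dU$. By \eqref{avg}, $\nu_1-\bar\nu_1$ is $\tO(u^4h^5)$ plus a negligible multiple of $h^2$. By Lemma~\ref{lem:swap}, it remains to compute $\bar\nu_1$.

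Let $\bar\E$ be $Q$ conditioned on $|G_k|\le B^2$ for $k\ge1$, together with an independent uniform $U$. The conditioning removes a negligible mass. Let $\kappa_0=u+Y$ and $m_0$ be the values of $\kappa$ and $m$ at $r=u$. By \eqref{kappa},
\[
|Y|=O(B^2),\qquad \bar\E Y=O(1/u),\qquad \operatorname{var}Y=s^2+O(u^{-2}).
\]
Let $\E_{\rm n}$ and $\E_{\rm s}$ be $\bar\E$ reweighted by $\kappa_0$ and by $m_0$, respectively. These weights are proportional to $1+Y/u$ and, by \eqref{m}, to $1+Y/(2u)+\tO(u^{-2})$. Therefore
\begin{align}\label{sharper}
\E_{\rm n}Y=\bar\E Y+\frac{s^2}{u}+\tO(u^{-2}),\qquad \E_{\rm s}Y=\bar\E Y+\frac{s^2}{2u}+\tO(u^{-2}).
\end{align}
Since $r-D$ is increasing in $r$, \eqref{D} shows that $\widetilde\Delta=\one\{r>u-X\}-\one\{r>u\}$, where $X$ does not depend on $r$ and
\begin{align}\label{X}
X=\delta-\kappa_0h^2U^2/2+\tO(\varepsilon/u),\qquad |X|\le uh^2 .
\end{align}

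We first determine $\delta$. On the window, $p(r)\kappa=p(u)\kappa_0\,\mathrm e^{-u(r-u)}(1+\tO(h^2))$. Integrating in $r$ and using Lemmas~\ref{lem:thr} and \ref{lem:swap} gives
\[
\E_{\rm n}\big[(\mathrm e^{uX}-1)(1+\tO(h^2))\big]=O(u^{-5}h^2+u^3h^5).
\]
Since $|\mathrm e^{uX}-1|\le\mathrm e^{uX}-1+2u^2h^2$, it follows that $\E_{\rm n}\mathrm e^{uX}=1+\tO(\varepsilon/u)$. Put $a=u^2h^2/2\le B^2$. By \eqref{X},
\[
\delta=-\frac1u\ln\E_{\rm n}\mathrm e^{-aU^2(1+Y/u)}+\tO(\varepsilon/u).
\]
The variables $Y$ and $U$ are independent, so replacing $Y$ by $\E_{\rm n}Y$ changes the logarithm by $\tO(a^2/u^2)$. With $a'=a(1+\E_{\rm n}Y/u)$, the logarithm then equals $-a'/12+\Psi(a')$, and $\Psi(a')=\Psi(a)+O(a^2/u^2)$. Thus
\begin{align}\label{delta}
\delta=\frac{(u+\E_{\rm n}Y)h^2}{24}-\frac{\Psi(a)}u+\tO(\varepsilon/u).
\end{align}

For the signal peak, $\partial_r\ln m=O(1)$ and \eqref{X} give
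\[
\bar\nu_1=\bar\E[m_0X]+\tO(\varepsilon/u)=(\bar\E m_0)\left[\delta-\frac{(u+\E_{\rm s}Y)h^2}{24}\right]+\tO(\varepsilon/u).
\]
Here $\bar\E m_0=\Phi'(u-\rho)+\tO(1/u)$. When \eqref{delta} is inserted, the terms $uh^2/24$ cancel, and \eqref{sharper} gives \eqref{power}.
\end{proof}

The two terms that cancel are the leading parts of the threshold bias and of the frequency mismatch. Of the two that remain, the first is the benefit of penalizing sharp peaks. The second is the cost of the random distance between the peak and the grid. Their balance is described by
\begin{align}
\gamma_*=\frac{\pi\tau}{6}\cdot\frac{N^2-1}{N\sqrt{N^2-4}},\qquad \mathcal G_*=\frac{2c_N^2}{\tau^3\ln10}\ \text{dB}.
\end{align}

\begin{theorem}\label{thm:grid}
Fix $T$, $\beta$ and $\eta\in(0,1/4)$, and let $\tau\to\infty$ subject to \eqref{regime}. Uniformly in $\omega_0$ and in all integers $\gamma\ge\tau^{1/2+\eta}$,
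\begin{align}\label{gain}
\mathcal G(\gamma,\omega_0)=\mathcal G_*\left[(2+o(1))\Big(\frac{\gamma_*}{\gamma}\Big)^2-(1+o(1))\Big(\frac{\gamma_*}{\gamma}\Big)^4\right].
\end{align}
Moreover, for all sufficiently large $\tau$:
\begin{enumerate}
\item every finite $\gamma\ge(1+\eta)\gamma_*/\sqrt2$ has $\mathcal G(\gamma,\omega_0)>0$ at every $\omega_0$;
\item every $\gamma\le(1-\eta)\gamma_*/\sqrt2$ has $\mathcal G(\gamma,\omega_0)<0$ at some $\omega_0$;
\item the maximum of $\min_{\omega_0}\mathcal G(\gamma,\omega_0)$ over all $\gamma\ge1$ is $(1+o(1))\mathcal G_*$, and every maximizer is $(1+o(1))\gamma_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both acceptance regions are bounded, symmetric and convex. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, each miss probability is log-concave in $\rho$. It is also even and analytic, and it tends to zero, so it decreases strictly for $\rho\ge0$.

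The near peak has height $\rho+\mathcal N(0,1)+o(1)$ in probability. By Lemma~\ref{lem:loc}, therefore, $(1-P_{\rm D}^{\rm E})/(1-\alpha)=\Phi(u-\rho)+o(1)$, and hence $\rho_{\rm E}-u=O(1)$. When concave functions converge to a smooth limit, their derivatives converge locally uniformly. Applied to the logarithm, this gives
\begin{align}\label{slope}
\partial_\rho P_{\rm D}^{\rm E}=(1-\alpha)\Phi'(u-\rho)(1+o(1)).
\end{align}

If $\gamma\ge\tau^{1/2+\eta}$, then $uh=O(u^{-2\eta})$ and both errors in \eqref{power} are $o(\varepsilon)$. In particular $\rho_\gamma-\rho_{\rm E}\to0$. Applying \eqref{power} at $\rho_\gamma$, and then \eqref{slope} with the mean value theorem, yields
\[
\rho_{\rm E}-\rho_\gamma=(1+o(1))\frac{s^2h^2}{48u}-(1+o(1))\frac{u^3h^4}{1440}.
\]
Multiply by $20/(u\ln10)$ and substitute $h^2=15s^2\tau^{-2}(\gamma_*/\gamma)^2$ to obtain \eqref{gain}.

The three assertions now follow once we show that every $\gamma\le\tau^{3/4}$ has negative gain at some frequency. It suffices to show that the average of $P_{\rm D}^\gamma$ over $\omega_0$ is below $P_{\rm D}^{\rm E}$ at $\rho=\rho_{\rm E}$.

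Suppose first that $h\le B/u$. Since $h\ge cu^{-3/2}$, we have $h^2/u=O(u^2h^4)$ and $\varepsilon/u=O(u^2h^4)$. On the other hand, $\Psi(u^2h^2/2)/u\ge cu^3h^4/B^2$. The averaged form of \eqref{power} is therefore negative.

Suppose next that $h>B/u$, and condition on a near regular peak. By Lemma~\ref{lem:loc}(c) and (d), the GLRT accepts with probability $(1-\alpha)\one\{r\le u\}+O(u^{-8})$. The grid test accepts with probability at least $(1-\alpha)\one\{r\le u_\gamma+uh^2U^2/4\}-O(u^{-8})$. After averaging over $\omega_0$, $U$ is uniform, and $m\asymp1$ for $|r-u|\le1$. So the average miss probability of the grid exceeds that of the GLRT by at least
\[
c\min\{uh^2,1\}-C\delta-O(u^{-8}).
\]
This is positive, because $uh^2>B^2/u$ and $\delta\le CB/u$.
\end{proof}

The first assertion includes frequencies midway between grid points. The noise moves the peak by order $1/u$, while the optimal spacing is of order $1/u^2$, so the position of $\omega_0$ within its cell has no effect to leading order.

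\subsection{The Largest Possible Gain over EMNOMP}

A grid penalizes curvature by a random amount. The Laplace approximation of the average likelihood ratio suggests a deterministic penalty instead. With $\hat\omega$ the global maximizer of $L$, put
\begin{align}
T_{\rm C}=L(\hat\omega)-\ln\max\Big\{1,\frac{|L''(\hat\omega)|}{\Lambda\tau}\Big\}.
\end{align}
For any detector with false alarm probability at most $\alpha$, let $\rho'$ be the infimum of those $\rho$ at which its detection probability is at least $\beta$ for all frequencies and amplitudes. Call $20\log_{10}(\rho_{\rm E}/\rho')$ its \emph{guaranteed gain}.

\begin{theorem}\label{thm:opt}
Fix $T$ and $\beta$, and let $\tau\to\infty$ subject to \eqref{regime} and $\alpha\le\tau^{-3}$. The supremum of the guaranteed gain over all detectors is
\begin{align}
(1+o(1))\,\frac{2c_N}{\tau^2\ln10}\ \mathrm{dB}.
\end{align}
The test based on $T_{\rm C}$ with false alarm probability $\alpha$ attains this asymptotically. Its threshold is $\tau-\ln2+o(1)$.
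\end{theorem}
\begin{proof}
\emph{Step 1: calibration.} Let $\psi_{\rm E}=\one\{M>u\}$ and $\psi_{\rm C}=\one\{T_{\rm C}>\tau-\ln2+x\}$ with $|x|\le1/u$. Both vanish unless $M^2\ge\tau-1$. We have $|L''(\hat\omega)|=2\Lambda r\kappa$. By \eqref{kappa}, at a regular global maximum, $\psi_{\rm C}=1$ is equivalent to
\begin{align}\label{Cbdry}
r>u+\frac{x}{2u}+\frac{s\xi}{2u^2}+\tO(u^{-3}).
\end{align}
Under $\mathcal H_0$, the expected number of irregular peaks with $r^2\ge\tau-1$ is a negligible multiple of $\ell p(u)$. Also
\begin{align}\label{rare}
\PP_0(M>u-C/u)=O(\ell p(u))=O(u\alpha)=O(u^{-5}).
\end{align}
By Lemma~\ref{lem:loc}, a regular peak with $r=u+\tO(u^{-2})$ is thus the global maximum with conditional probability $1-O(u^{-5})$. For such peaks $p(r)\kappa=u\,p(u)(1+\tO(1/u))$. Since $\xi$ is symmetric, Lemma~\ref{lem:KR} gives
\[
\E_0\psi_{\rm C}-\alpha=-\ell p(u)\big(x/2+\tO(u^{-2})\big).
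\]
The statistic $T_{\rm C}$ has no atoms, since along almost every ray in the data space it takes each value finitely often. The exact level $\alpha$ is therefore reached at $x=\tO(u^{-2})$, which we now fix.

\emph{Step 2: reduction to the likelihood ratio.} Put
\[
\mathcal L=\mathrm e^{-\rho^2/2}\int g(\rho R)\,\mathrm d\theta,\qquad k=\mathrm e^{-\rho^2/2}g(\rho u)\sqrt{\frac{2\pi}{\rho u}}\asymp\frac1{u\,p(u)} .
\]
Then $\mathcal L/\ell$ is the likelihood ratio for uniform $\omega_0$ and $v$. If $\E_0\psi\le\alpha$, the average detection probability of $\psi$ exceeds $P_{\rm D}^{\rm E}$ by at most $\E_0[(\mathcal L-k)(\psi-\psi_{\rm E})]/\ell$, with equality if $\E_0\psi=\alpha$. This expression is maximized by $\psi_*=\one\{\mathcal L>k\}$. For $\psi=\psi_*$ and $\psi=\psi_{\rm C}$, invariance under shifts and rotations shows that it equals
\begin{align}\label{NP}
\E_1\big[(1-k/\mathcal L)(\psi-\psi_{\rm E})\big].
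\end{align}
Both integrands are bounded, because $M^2\ge\tau-1$ implies $\mathcal L\ge ck$ by \eqref{bern}.

\emph{Step 3: localization.} Consider the near regular peak. On $|\theta|\ge H/2$ the signal is $O(u/H)$. By \eqref{rare} and Lemma~\ref{lem:loc}(c), no other peak has $r^2\ge\tau-1$, except with probability $O(u^{-5})$.

Let $\mathcal L_c$ be the part of $\mathcal L$ within distance $1/2$ of the near peak. By Lemma~\ref{lem:loc}(c), the rest of $|\theta|\le H/2$ contributes a negligible multiple of $k$. The part from $|\theta|\ge H/2$ has expectation $\int_{|\theta|\ge H/2}g(\rho^2|\varphi|)\,\mathrm d\theta\le2\ell=O(u^{-4})k$. If $r^2\ge\tau-1$, then $\mathcal L_c\ge ck$. Otherwise the two integrands are $(1-k/\mathcal L)_+$ and $0$. In either case they are $O(1/k)$-Lipschitz in $\mathcal L\ge\mathcal L_c$. So replacing $\mathcal L$ by $\mathcal L_c$ changes \eqref{NP} by $O(u^{-4})$.

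\emph{Step 4: evaluation.} By Lemma~\ref{lem:loc}(c), the expansion \eqref{taylor} holds for $R$, and $R''\le-u/2$ controls the tails. Laplace's method gives
\[
\ln(\mathcal L_c/k)=(u+O(1))(r-u)-\frac{s\xi}{2u}+\tO(u^{-2}).
\]
Comparing with \eqref{Cbdry}, both tests have the boundary $r=u+s\xi/(2u^2)+\tO(u^{-3})$. Between this boundary and $r=u$, the integrand is $|u(r-u)-s\xi/(2u)|+\tO(u^{-2})$, and elsewhere it vanishes. By \eqref{m}, for both tests \eqref{NP} equals
\[
\Phi'(u-\rho)\,\frac u2\,Q\Big[\Big(\frac{s\xi}{2u^2}\Big)^2\Big]+\tO(u^{-4})=\Phi'(u-\rho)\frac{s^2}{8u^3}+\tO(u^{-4}).
\]
The best average detection probability at level $\alpha$ is nondecreasing in $\rho$, since a lower SNR can be simulated by adding noise and rescaling. By \eqref{slope}, every detector therefore has $\rho_{\rm E}-\rho'\le(1+o(1))s^2/(8u^3)$, and $\psi_{\rm C}$ attains this. Conversion to decibels completes the proof.
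\end{proof}

\section{Numerical Illustration}

The numbers below evaluate the leading terms of the theorems. They are not simulations, and the theorems do not bound the remainders at a particular $\tau$. For $N=128$, $T=1$ and $\alpha=10^{-6}$, the threshold formula of \cite{EMNOMP} gives $\tau\approx40.4$. Then $\gamma_*\approx21$ and $\gamma_*/\sqrt2\approx15$.

\begin{center}
\begin{tabular}{c|c|c}
$\gamma$ & noiseless worst-case mismatch (dB) & leading terms of \eqref{gain} (dB)\\ \hline
8 & $-5.6\times10^{-2}$ & $-4.6\times10^{-4}$\\
16 & $-1.4\times10^{-2}$ & $+5.8\times10^{-6}$\\
21 & $-8.1\times10^{-3}$ & $+1.3\times10^{-5}$\\
32 & $-3.5\times10^{-3}$ & $+9.0\times10^{-6}$\\
64 & $-8.7\times10^{-4}$ & $+2.7\times10^{-6}$
\end{tabular}
\end{center}

The noiseless mismatch, which decays as $\gamma^{-2}$, predicts neither the size nor the sign of the gain. For $\tau^{1/2+\eta}\le\gamma\ll\tau$ and large $N$, the loss of a calibrated grid is about $0.065\,\tau/\gamma^4$ dB. The leading term in Theorem~\ref{thm:opt} is $5.3\times10^{-4}$ dB for these parameters.

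\section{Conclusion}

For one sinusoid in white Gaussian noise, with fixed snapshot number and detection probability and a high threshold $\tau$, the best oversampling factor is finite and close to $\pi\tau/6$. Beyond about $1/\sqrt2$ times this factor, refining the peak before an exactly calibrated test strictly increases the required SNR at every frequency. The differences are very small. When the false alarm probability is at most $\tau^{-3}$, no detector can guarantee more than about $0.87/\tau^2$ dB over the exact GLRT, and a curvature correction attains this. The results do not address the later iterations of EMNOMP or the value of Newton refinement for estimation.

\end{document}
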